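# On the Optimal Rate of Calibration by Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakade and Foster obtain calibrated forecasts by randomly rounding a deterministic forecast up to $\Delta$. With $K$ possible outcomes, their error after $n$ steps is $O(\Delta+(n\Delta^{K-1})^{-1/2})$. V'yugin showed that the first term is unavoidable. We prove that for $K\ge3$ the whole bound is sharp whenever it is nontrivial. The optimal rate of randomized rounding is therefore exactly $n^{-1/(K+1)}$, and we show that unrestricted randomization is faster by a power of $n$. The binary case is exceptional. The rate $n^{-1/3}$ is optimal if the deterministic forecast depends only on past outcomes, but it can be beaten by a power of $n$ if the forecaster also uses the results of his past roundings.

*Key words:* Machine learning, Universal prediction, Calibration, Randomized rounding, Rate of convergence, Lower bounds

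## 1 Introduction

A forecaster who assigns probabilities to $K$ outcomes is calibrated if, on the days when he announces a distribution $p$, the outcomes occur with frequencies close to $p$ (Dawid [3]). No deterministic forecaster can guarantee this (Oakes [14]), whereas a randomized one can (Foster and Vohra [5]).

Kakade and Foster [11] discovered that the randomization can be made almost invisible. It is enough to compute a suitable deterministic forecast and round it at random to a grid of mesh $\Delta$. After $n$ steps the average calibration error is at most of order

$$\Delta+\frac1{\sqrt{n\Delta^{K-1}}}.\tag{1}$$

V'yugin [17] proved that an error of order $\Delta$ is necessary. This settles the limit $n\to\infty$ for a fixed grid. It leaves open the price of making the grid fine, which is the second term of (1), and hence the speed at which an almost deterministic forecaster can become calibrated.

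We prove that (1) is optimal for every $K\ge3$, and that this limitation is caused by rounding. With the best choice of $\Delta$, our results are as follows. Here "feedback" means that the forecaster may use the results of his earlier roundings, and $\gamma>0$ is an absolute constant.

| Forecaster | $K=2$ | $K\ge3$ |
|---|---|---|
| Rounding without feedback | $\Theta(n^{-1/3})$ | $\Theta(n^{-1/(K+1)})$ |
| Rounding with feedback | $O(n^{-1/(3-\gamma)})$ | $\Theta(n^{-1/(K+1)})$ |
| Arbitrary randomization | $O(n^{-1/(3-\gamma)})$, known [2] | $O(n^{-1/(K+1-\gamma)})$ |

In Section 2 we discuss earlier work. Section 3 contains the definitions and the two known bounds; the Kakade–Foster algorithm is described in Appendix A.

In Section 4 we state the lower bounds. The main result, Theorem 1, applies to all almost deterministic forecasters, whether or not they use a grid. Theorem 2 treats binary outcomes. Theorem 3 shows that one probabilistic algorithm generates a sequence enforcing these rates against all computable systems without feedback.

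In Section 5 we state the two upper bounds that go below the Kakade–Foster rate. The proofs are given in Sections 6 and 7.

## 2 Rates of calibration

The classical rate for $K$ outcomes is $n^{-1/(K+1)}$; see Foster and Vohra [5], Hart [7], and Mannor and Stoltz [13]. For $K=2$ and arbitrary randomization, Qiao and Valiant [16] obtained the first lower bound polynomially larger than $n^{-1/2}$. Dagan et al. [2] showed that $n^{-1/3}$ is not optimal, and Zhang [18] gave an efficient algorithm beating it. See [19,20] for further work on this case, and [15,21] for the case of large $K$. The forecaster of [2] cancels old errors by issuing forecasts far from the current probability, so it carries no guarantee of being almost deterministic.

Lower bounds with the classical exponent are known for multicalibration, where the tests also use side information; see Collina et al. [1] and Huang et al. [10]. Our tests see only the forecasts.

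Foster and Hart [4] distinguish two kinds of procedures. General randomized procedures rest on the minimax theorem, while almost deterministic procedures rest on a fixed point theorem. Hazan and Kakade [8] showed that efficient deterministic weak calibration would imply $\mathrm{PPAD}\subseteq\mathrm{RP}$. For a fixed binary grid, Gupta and Ramdas [6] studied how fast the error approaches its limiting level. Theorems 1 and 5 below separate the two kinds of procedures by the number of observations they need, with no assumption on computing power.

Our main construction borrows the winding corridor that Hirsch, Papadimitriou and Vavasis [9] used to hide a fixed point. Hiding it is not enough here. We must keep the forecaster at each of many places for a long time, and prevent him from cancelling the errors he made there.

## 3 Randomized forecasting

Outcomes are the unit vectors of $\mathbb R^K$, and forecasts belong to their convex hull $\Sigma$. Put $d=K-1$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. We use the following perfect-information protocol.

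FOR $t=1,2,\dots$
Forecaster chooses a point $\bar p_t\in\Sigma$ and a distribution $P_t$ on $\Sigma$.
Reality chooses an outcome $\omega_t$.
Random Number Generator draws the forecast $p_t$ from $P_t$.
ENDFOR

The *total calibration error* is

$$\mathcal E_n=\sum_p\Big\|\sum_{t\le n:\,p_t=p}(\omega_t-p)\Big\|_1=\max_f\sum_{t=1}^n f(p_t)\cdot(\omega_t-p_t),\tag{2}$$

where the maximum is over all *tests* $f:\Sigma\to[-1,1]^K$. In particular, a test may be chosen after the game. The average error is $\mathcal E_n/n$.

A strategy of Forecaster is called a *scheme*. We distinguish three classes.

- A scheme is *$\Delta$-almost deterministic* if always $\|p_t-\bar p_t\|_\infty\le\Delta$ (cf. [4]).
- It is a *$\Delta$-rounding scheme* if, in addition, $1/\Delta$ is an integer and all $p_t$ lie in the grid $\Sigma\cap\Delta\mathbb Z^K$.
- It is a *system without feedback* if $\bar p_t$ and $P_t$ depend only on $\omega_1,\dots,\omega_{t-1}$.

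**Proposition 1** *(Kakade and Foster) For every integer $1/\Delta$ there is a $\Delta$-rounding system without feedback such that $E\mathcal E_n/n\le C(\Delta+(n\Delta^d)^{-1/2})$ for all $n$ and all strategies of Reality.*

For a fixed grid, the bound of [17] takes the following simple form.

**Proposition 2** *(after V'yugin) Against any $\Delta$-rounding scheme, Reality can ensure $E\mathcal E_n/n\ge\Delta/2$.*

*Proof.* Draw independent outcomes whose first coordinate has mean $\Delta/2$, and use the test $(\operatorname{sign}(\Delta/2-p_1),0,\dots,0)$. $\triangle$

## 4 Lower bounds of calibration error

**Theorem 1** *Let $K\ge3$. For all $n\ge1$ and $0<\Delta\le1$, Reality has a randomized strategy such that, against every $\Delta$-almost deterministic scheme,*

$$\frac{E\mathcal E_n}{n}\ge c\min\Big\{1,\frac1{\sqrt{n\Delta^{K-1}}}\Big\}-C\Delta.\tag{3}$$

*This strategy observes only the points $\bar p_t$. Consequently, for each system without feedback, (3) holds on some fixed sequence of outcomes.*

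Together with Propositions 1 and 2, this gives the following.

**Corollary 1** *Let $K\ge3$.*

*(i) The minimax expected average error of $\Delta$-rounding schemes is of order $\min\{1,\Delta+(n\Delta^{K-1})^{-1/2}\}$, uniformly in $n$ and $\Delta$. Its minimum over $\Delta$ is of order $n^{-1/(K+1)}$.*

*(ii) For $\Delta\le\epsilon\le c$, the least number of steps in which a $\Delta$-almost deterministic scheme can guarantee expected average error $\epsilon$ is of order $\epsilon^{-2}\Delta^{-(K-1)}$.*

For two outcomes we obtain the same exponent in the absence of feedback.

**Theorem 2** *Let $K=2$ and $\Delta\le1/24$. For every $n$ and every $\Delta$-almost deterministic system without feedback, there is a sequence on which*

$$E\mathcal E_n/n\ge c\min\{n^{-1/3},(n\Delta)^{-1/2}\}.$$

By Proposition 2, every binary rounding system without feedback therefore has worst-case error at least $cn^{-1/3}$, whatever its mesh.

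As in [17], these bounds have a uniform algorithmic version. Call a system without feedback *computable* if $P_t$ has finite support, with rational points and weights computed from the past outcomes.

**Theorem 3** *Let $K\ge2$ and $\epsilon>0$. There is a probabilistic algorithm that, with probability at least $1-\epsilon$, outputs an infinite sequence on which*

$$\limsup_{n\to\infty}\,n^{1/(K+1)}\,\frac{E\mathcal E_n}{n}>0$$

*for every computable system without feedback that satisfies $\|p_t-\bar p_t\|_\infty\le At^{-1/(K+1)}$ for some constant $A$. The expectation is over the forecasts.*

## 5 Upper bounds of calibration error

We use the *sign preservation game with reuse* [2], a variant of a game from [16]. A board consists of $s$ cells in a row, initially empty. At each of at most $s$ moves, Pointer chooses an empty cell $j$. Labeler may then erase any minus signs to the left of $j$ and any plus signs to the right of $j$, and he must put a sign in $j$. Pointer may stop at any time.

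**Proposition 3** *(Dagan et al. [2]) There is an absolute constant $0<\alpha\le1$ such that, for every $s$, Labeler has a deterministic strategy under which the board never holds more than $O(s^{1-\alpha})$ signs.*

The next theorem shows that the restriction on feedback in Theorem 2 is essential, and that Theorem 1 is false for $K=2$.

**Theorem 4** *Let $K=2$. For every $n\ge2$ there is a $\Delta$-rounding scheme, with $\Delta$ of order $n^{-1/(3-\alpha/6)}$, that guarantees $E\mathcal E_n/n\le C\Delta\ln n$. At each step it randomizes between at most two adjacent grid points.*

For $K\ge3$, Theorem 1 rules out such a gain for rounding schemes. It becomes possible when randomization is unrestricted.

**Theorem 5** *Let $K\ge2$ and $\gamma=\alpha/(6+\alpha)$. For every $n$ there is a scheme that guarantees $E\mathcal E_n/n\le Cn^{-1/(K+1-\gamma)}$.*

We do not know the optimal exponent for binary rounding with feedback, and we have not optimized the dependence of the constants on $K$.

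## 6 Proofs of Theorems 1–3

### Proof of Theorem 1

Reality will leave Forecaster only one small region in which his forecasts are unbiased. She moves this region along a corridor that fills a fixed fraction of the simplex. In each position, Forecaster accumulates random error in the first coordinate. Reality never pushes that coordinate in opposite directions at nearby points, so a fixed fraction of this error survives. A random lane inside the corridor prevents Forecaster from passing the time by making errors ahead of the region and cancelling them later.

For $n=1$, a uniformly random outcome suffices. So let $n\ge2$. We may also assume that $\Delta$ is smaller than a constant depending on $K$, since otherwise (3) is trivial for large $C$.

**The corridor.** Put

$$a=K^{-2},\qquad u=9\sqrt d\,\Delta,\qquad R=a/u,\qquad w=16d,\qquad k=\lfloor R/(16w)\rfloor\ge2,$$

$$N=\min\{k^d-2,\lfloor n/2\rfloor\},\qquad m=\lfloor n/(2N)\rfloor.$$

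Represent $p\in\Sigma$ by the point $x(p)=(p_1-1/K,\dots,p_d-1/K)/u$ of $\mathbb R^d$. Write $\bar x_t=x(\bar p_t)$. In the Euclidean norm, $|x(p_t)-\bar x_t|<1/8$.

Divide the box $[-4w,8wk-4w]^{d-1}\times[0,8wk]$ into $k^d$ cubes of side $8w$. List them as $Q_0,Q_1,\dots$ in back-and-forth order, so that consecutive cubes share a face and the bottom face of $Q_0$ is centered at the origin. Add a cube $Q_{-1}$ directly below $Q_0$. All these cubes lie in $\{\|x\|_\infty\le R/2\}$.

Draw a curve $\Gamma(\tau)$, $-1\le\tau\le N+1$, that crosses $Q_j$ at constant speed while $j\le\tau\le j+1$. It runs vertically through $Q_{-1}$. In each later cube it joins the centers of the entry and exit faces by a segment or by a quarter circle of radius $4w$.

Let $\nu_1,\dots,\nu_{d-1}$ be the orthonormal normal frame that is standard in $Q_{-1}$, is constant along segments, and rotates rigidly along the arcs. The map

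$$(y,\tau)\mapsto\Gamma(\tau)+\sum_{i<d}y_i\nu_i(\tau),\qquad |y|<2w,\quad -1<\tau<N+1,$$

is a homeomorphism onto an open set $T$, the *corridor*. We regard $y$ and $\tau$ as functions on $T$, and put $T_j=\{x\in T:j\le\tau(x)<j+1\}\subset Q_j$.

On each piece the partial derivatives of this map are orthogonal. Those in $y_i$ have length 1, and the one in $\tau$ has length at least $\pi w$. Thus, along paths in $T$, the function $y$ is 1-Lipschitz and $\tau$ is $1/(\pi w)$-Lipschitz.

**The lane.** Let $\xi_1,\dots,\xi_{N+1}$ be independent and uniform on the integers in $[-w/2,w/2]$, and let $\xi_{-1}=\xi_0=0$. Interpolate them linearly to a function $\xi(\tau)$. On $T$ define

$$\eta(x)=y(x)-(\xi(\tau(x)),0,\dots,0).$$

This function is 2-Lipschitz along paths in $T$. We shall use the following consequence.

> $(*)$ If $x\in T$, $-1/2\le\tau(x)\le N$, $\|\eta(x)\|_\infty\le2$ and $|x'-x|\le1/4$, then $x'\in T$ and $\|\eta(x')-\eta(x)\|_\infty\le1/2$.

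Indeed, $|y(x)|\le w/2+2\sqrt d\le w$. By the Lipschitz bounds, the segment from $x$ to $x'$ cannot reach the boundary of $T$.

The *lane* is $\Lambda=\{x\in T:0\le\tau(x)<N,\ \|\eta(x)\|_\infty\le2\}$. The *floor* is $F=\{x:x_d<0\}$. On the floor put $\eta(x)=(x_1,\dots,x_{d-1})$; this agrees with the previous definition on $F\cap T$.

**Labels.** Assign to each $x\in\mathbb R^d$ a label $s(x)\in\{-1,0,1\}^d$. For $i<d$, put

$$s_i(x)=\begin{cases}-\operatorname{sign}\eta_i(x)&\text{if }x\in\Lambda\cup F\text{ and }|\eta_i(x)|\ge1,\\-\operatorname{sign}x_i&\text{if }x\notin\Lambda\cup F\text{ and }|x_i|\ge R,\\0&\text{otherwise.}\end{cases}$$

For the last coordinate, put

$$s_d(x)=\begin{cases}+1&\text{if }x_d\le-1,\text{ or if }x\in\Lambda\cup F\text{ and }\|\eta(x)\|_\infty\le1,\\-1&\text{if }x\notin\Lambda\cup F\cup T_N,\\0&\text{otherwise.}\end{cases}$$

**Lemma 1** *(i) If $x\notin T_N$, then $s(x)\ne0$.*

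*(ii) Always $s_i(x)x_i\le R/2$, and $s_i(x)=0$ implies $|x_i|\le R$.*

*(iii) If $|x-x'|\le1/4$, then $s_i(x)s_i(x')\ge0$ for all $i$.*

*Proof.* Parts (i) and (ii) follow directly from the definitions.

For (iii), first let $i<d$ and suppose that both labels are nonzero. If neither point is in $\Lambda$, the labels are $-\operatorname{sign}x_i$ and $-\operatorname{sign}x_i'$, where $|x_i|,|x'_i|\ge1$. So they agree. If $x\in\Lambda$, then $x'\in T$ by $(*)$. Hence $|x_i'|<R$, and both labels are given by the first case. They agree by $(*)$.

Now let $s_d(x)=1$. If $x_d\le-1$, then $x'\in F$. Otherwise $(*)$ gives $x'\in T$ and $\|\eta(x')\|_\infty\le3/2$, so $x'\in\Lambda\cup F\cup T_N$. In both cases $s_d(x')\ne-1$. $\triangle$

**The strategy of Reality.** The game passes through phases $j=0,1,\dots,N$. A step $t$ of phase $j$ has one of three types, which determines a label $\sigma_t$.

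- If $\bar x_t\in T_j$, the step is *neutral* and $\sigma_t=0$.
- If $\bar x_t\in T_l$ for some $l>j$, the step is *early* and $\sigma_t=(0,\dots,0,-1)$.
- Otherwise the step is *ordinary* and $\sigma_t=s(\bar x_t)$.

A phase $j<N$ ends after its $m$th neutral step. Phase $N$ never ends. Through phase $j$, the labels used depend only on $\xi_1,\dots,\xi_j$.

Reality draws $\omega_t$ with mean $q_t$, where for $i\le d$

$$q_{t,i}=\begin{cases}1/K+a\sigma_{t,i}&\text{if }\sigma_{t,i}\ne0,\\ \bar p_{t,i}&\text{if }\sigma_{t,i}=0,\end{cases}$$

and $q_{t,K}=1-\sum_{i\le d}q_{t,i}$. Lemma 1(ii) also holds for $\sigma_t$ at $\bar x_t$. Therefore $|q_{t,i}-1/K|\le a$ for $i\le d$. In particular, $q_t\in\Sigma$, and the conditional variance of $\omega_{t,1}$ is at least $1/(3K)$. Moreover,

$$\sigma_{t,i}(q_{t,i}-\bar p_{t,i})\ge a/2\qquad\text{whenever }\sigma_{t,i}\ne0.\tag{4}$$

**The test.** For $i\le d$, put $f_i(p)=1$ if some point $x'$ with $s_i(x')=1$ satisfies $|x'-x(p)|<1/8$. Put $f_i(p)=-1$ otherwise, and let $f_K=0$. By Lemma 1(iii),

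$$f_i(p_t)=s_i(\bar x_t)\qquad\text{whenever }s_i(\bar x_t)\ne0.\tag{5}$$

**Lemma 2** *Let $U$ be the number of steps that are not neutral. Then $E\mathcal E_n\ge\frac a4EU-d\Delta n$.*

*Proof.* Given $\xi$, the past and $p_t$, the outcome $\omega_t$ has mean $q_t$. Hence (2) gives

$$E\mathcal E_n\ge\sum_tE\big[f(p_t)\cdot(q_t-\bar p_t)\big]-d\Delta n.$$

At a neutral step the expression in brackets is zero. At an ordinary step it is at least $a/2$, by Lemma 1(i), (4) and (5).

Consider an early step of phase $j$. The expression equals $f_d(p_t)(q_{t,d}-\bar p_{t,d})$. Its second factor is determined by the past and is at most $-a/2$.

If $f_d(p_t)=1$, then some point $x'$ with $s_d(x')=1$ lies within $1/4$ of $\bar x_t$. Since $x_d'>-1$, property $(*)$ gives $|\eta_1(\bar x_t)|\le3/2$. But $\xi(\tau(\bar x_t))$ is a convex combination of $\xi_l$ and $\xi_{l+1}$ with $l>j$. Given the past, these two variables are still independent and uniform. One of them has coefficient at least $1/2$. For each value of the other, at most 7 of its $w+1$ values give $|\eta_1(\bar x_t)|\le3/2$.

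So $f_d(p_t)=1$ has conditional probability at most $1/4$, and the conditional expectation of the bracket is at least $a/4$. $\triangle$

**Lemma 3** *If phase $N$ is reached with probability at least $1/2$, then $E\mathcal E_n\ge cN\sqrt m-\Delta n$.*

*Proof.* For $0\le j<N$, let $Z_j$ be the set of forecasts $p$ such that $x(p)$ is within $1/8$ of $Q_j$. Each forecast lies in at most $2^d$ of these sets. Put

$$M_j=\sum_{t\le n}\mathbf 1\{p_t\in Z_j\}\,f_1(p_t)(\omega_{t,1}-q_{t,1}).$$

Since $d\ge2$, the label $\sigma_{t,1}$ is either $0$ or $s_1(\bar x_t)$ at every step. Thus (4) and (5) give $f_1(p_t)(q_{t,1}-p_{t,1})\ge-\Delta$. Apply (2) to the test whose first coordinate is

$$2^{-d}f_1(p)\sum_j\mathbf 1\{p\in Z_j,\ M_j>0\}$$

and whose other coordinates vanish. We obtain

$$\mathcal E_n\ge2^{-d}\sum_j\max\{M_j,0\}-\Delta n.$$

Include $\xi$ in the initial $\sigma$-algebra. Then $M_j$ is the final value of a martingale with mean zero, so $E\max\{M_j,0\}=\frac12E|M_j|$.

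Let $M$ be the final value of this martingale stopped at the $m$th visit of $p_t$ to $Z_j$. That visit occurs with probability at least $1/2$, so $EM^2\ge m/(6K)$. The stopped martingale has at most $m$ nonzero increments, each bounded by 1. Burkholder's inequality gives $EM^4\le Cm^2$. By optional stopping and Hölder's inequality,

$$E|M_j|\ge E|M|\ge(EM^2)^{3/2}(EM^4)^{-1/2}\ge c\sqrt m.\qquad\triangle$$

If phase $N$ is not reached, then $U\ge n-Nm\ge n/2$. So either Lemma 2 gives $E\mathcal E_n\ge an/16-d\Delta n$, or Lemma 3 applies. Finally,

$$N\sqrt m\ge\tfrac12\sqrt{nN}\ge c\min\{n,\sqrt{n\Delta^{-d}}\}.$$

This proves (3). For a system without feedback, the outcomes chosen by this strategy are independent of the random draws of the forecasts. Averaging over the outcomes gives a fixed sequence satisfying (3). $\triangle$

### Proof of Theorem 2

Identify outcomes with 0 and 1, and a forecast with the probability of 1. Put $s=\lfloor\min\{n^{1/3},1/(15\Delta)\}\rfloor$ and $m=\lfloor n/s\rfloor$. Choose points $\theta_1,\dots,\theta_s\in[1/3,2/3]$ at mutual distances at least $5\Delta$.

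Reality plays $s$ phases of $m$ steps, followed by zeros. In phase $j$ she uses the rule of [17] with threshold $\theta_j$. That is, she puts $\pi_t=P_t\{p<\theta_j\}$ and chooses $\omega_t=1$ exactly when $\pi_t\ge1/2$. Since there is no feedback, this defines a fixed sequence, on which the forecasts are independent.

Suppose that $E\mathcal E_t>m/24$ for some $t\le n$. An outcome 1 never decreases any of the sums $\sum_{i:p_i=p}(\omega_i-p)$, and an outcome 0 never increases them. So continuing from time $t$ with only ones, or with only zeros, gives $E\mathcal E_n\ge m/48$, as in [16]. This is at least $cn^{2/3}$.

Suppose now that $E\mathcal E_t\le m/24$ for all $t\le n$. Let $f_j(p)=1$ for $p<\theta_j$ and $f_j(p)=-1$ otherwise. In phase $j$,

$$Ef_j(p_t)(\omega_t-p_t)=(2\pi_t-1)(\omega_t-\theta_j)+E|p_t-\theta_j|\ge\tfrac13|2\pi_t-1|.$$

By (2), applied at both ends of the phase, the left sides sum to at most $m/12$. Hence $1/4\le\pi_t\le3/4$ for at least $m/2$ steps of the phase. At these steps $P_t$ is supported within $2\Delta\le1/12$ of $\theta_j$.

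Consider the sum of independent variables

$$Y_j=\sum_{t\le n}\mathbf 1\{|p_t-\theta_j|\le2\Delta\}f_j(p_t)(\omega_t-p_t).$$

At each of the steps just found, the summand is at least $1/4$ with probability at least $1/4$, and at most $-1/4$ with probability at least $1/4$. So $V=\operatorname{Var}Y_j\ge cm$. The fourth central moment of $Y_j$ is at most $3V^2+4V$. Hölder's inequality gives

$$E|Y_j|\ge\tfrac12E|Y_j-EY_j|\ge c\sqrt m.$$

The intervals $[\theta_j-2\Delta,\theta_j+2\Delta]$ are disjoint. Therefore $E\mathcal E_n\ge\sum_jE|Y_j|\ge c\sqrt{ns}$, which is the required bound. $\triangle$

### Proof of Theorem 3

A set of finite sequences is *dense* if every finite sequence has an extension in it. By Kurtz's theorem [12], almost every oracle computes a sequence that has a prefix in every dense recursively enumerable set. Some single machine then does so with positive probability. By the Lebesgue density theorem, fixing a suitable prefix of its oracle raises this probability above $1-\epsilon$. This is our algorithm.

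Fix a system and its constant $A$. Take any outcome sequence of large length $n$. After it, the system is $\Delta$-almost deterministic with $\Delta=An^{-1/(K+1)}$.

Apply Theorem 1 or 2 to the next $n'=\lfloor\kappa n\rfloor$ steps. If $\kappa=\kappa(A,K)\in(0,1)$ is small enough, the first term of (3) is at least twice the second. We obtain a continuation on which these steps alone have expected total error at least $c'n^{K/(K+1)}$, where $c'=c'(A,K)>0$. Their total error is at most $\mathcal E_n+\mathcal E_{n+n'}$.

Hence there is a rational $c''>0$ such that, for every $l_0$, the sequences of length $l\ge l_0$ on which $E\mathcal E_l>c''l^{K/(K+1)}$ form a dense set. This set is decidable, so the generated sequence has a prefix in it. $\triangle$

## 7 Proofs of Theorems 4 and 5

### Proof of Theorem 4

The forecast will walk along the grid. In each cell, a counter arranges that nearly all of the error disappears when the walk leaves through one prescribed end. When a cell has accumulated much error, Labeler decides which end this should be.

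We again use scalar forecasts, and we may assume that $n$ is large. Put

$$N=\lceil n^{1/(3-\alpha/6)}\rceil,\qquad\Delta=1/N,\qquad D=N^{\alpha/12},\qquad L=8\ln n,$$

$$b_0=D^{-2},\qquad g_0=\sqrt{n/N}\,D^{-1},\qquad g_1=\sqrt{n/N}\,D^5,\qquad\theta=5g_0L,\qquad s=\lceil ND^6\rceil.$$

Then $b_0g_0\ge2$ and $g_1\le n$.

The grid divides $[0,1]$ into $N$ cells. Each $P_t$ will be supported on the endpoints of one cell. Let $\bar p_t$ be its mean, and put $r_t=\omega_t-\bar p_t$. Then

$$\tfrac12\mathcal E_n\le\Delta n+\sum_v\Big|\sum_{t:\,p_t=v}r_t\Big|.\tag{6}$$

**Counters.** Each cell has a *minus counter* and a *plus counter*. For the minus counter, the *home* endpoint is the right one and the input is $z=-r_t$. For the plus counter, home is the left endpoint and the input is $z=r_t$. The other endpoint is called *away*.

A counter stores numbers $S$ and $Y$, initially $0$ and $1/n$. It is either *light* or *heavy*, initially light. Let $g=g_0$ when it is light and $g=g_1$ when it is heavy. It proposes to forecast the away endpoint with probability

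$$b=\begin{cases}0&\text{if }S\le0,\\ \min\{1,Y/g\}&\text{if }S>0.\end{cases}$$

When a step is charged to the counter, let $I$ indicate that the away endpoint was drawn. Put $\beta=I$ if $b\ge b_0$, and $\beta=b$ otherwise. Then do the following.

1. Replace $S$ by $S+z$ and $Y$ by $Y+z\beta$.
2. If $S\le0$, the counter becomes light. If it is light and $S>\theta$, it becomes heavy and makes a *call*.
3. In either of these two cases, replace $Y$ by $\max\{Y,1/n\}$.

The change of $Y$ in item 1 is at most $Y/2$ in absolute value. So $Y>0$ always, and $b=0$ holds exactly when $S\le0$.

**The walk.** In each cell one counter is *active*, initially the minus counter. The cell *points right* if its active counter proposes the right endpoint with probability 1. It *points left* if the same holds for the left endpoint.

A marker occupies one cell, initially the first. At each step it follows the directions of the cells until one of two things happens.

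- It reaches a cell that points in neither direction. Forecaster uses the proposal of that cell, and the step is charged to its active counter.
- It reaches a cell that points at the boundary of $[0,1]$, or at a neighbor that points back. Forecaster announces that boundary point or common endpoint. The step is charged to the active counter on the left of this point if $r_t<0$, and on the right if $r_t>0$. The marker is put in the charged cell. If $r_t=0$, nothing is charged.

The cell to be charged exists, since $r_t\ge0$ at the point 0 and $r_t\le0$ at the point 1. The marker leaves a cell only in the direction in which that cell points. Also, the inputs of every counter satisfy

$$z\ge0\ \text{ if }b=0,\qquad z\le0\ \text{ if }b=1.\tag{7}$$

It follows that $S\ge-1$ always, and that item 1 can increase $Y$ only when $Y<g$. Hence $Y\le g_1+1$ always. At a call the last input is positive, so $Y\le g_0+1$ and $S\le\theta+1$.

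**Calls.** Identify our cells with the first $N$ cells of the board of Proposition 3. When a call is made in an empty cell, Pointer chooses that cell and Labeler responds. After any call, the counter whose sign stands in the calling cell becomes its active counter. Calls after the $s$th, if there are any, change neither the board nor the choice of active counters.

**Lemma 4** *Every inactive counter has $S\le\theta+1$ and $Y\le g_0+1$. As long as at most $s$ calls have been made, the sign of every active heavy counter stands in its cell.*

*Proof.* An inactive counter is either in its initial state or in the state in which it made a call. This proves the first assertion.

A counter becomes both active and heavy only at a call in its cell. At that moment its sign and the marker are both in this cell. Suppose it is a minus counter; the other case is symmetric. While it is heavy, $S>0$, so the cell does not point right. The marker therefore cannot pass to the right of this cell. So no call occurs to its right, and its sign cannot be erased. $\triangle$

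**Runs.** A *run* is a maximal block of consecutive steps charged to one counter, all of which begin with $S>0$ and in the same mode, light or heavy. At the start of a run $Y\ge1/n$. For the value of $g$ used in the run, put

$$G(Y)=\int_{1/n}^Y\frac{dy}{\min\{1,y/g\}}.$$

This function is concave, $G'(Y)=1/b$, and $|G''(y)|\le g/y^2$. Also $G(Y)\le gL$ for $Y\le g+1$. By Taylor's formula, at a step of the run

$$0\le\frac{z\beta}{b}-\big(G(Y+z\beta)-G(Y)\big)\le\frac{2g\beta^2}{Y^2}\le\frac2{b_0^2g}.$$

For the last inequality, note that either $\beta=Y/g$ or $Y\ge b_0g$.

Write $z\beta/b=z+\zeta$, and put $\zeta=0$ when $b=0$. The charged counter and its input are determined before $p_t$ is drawn. So the variables $\zeta$ of any one counter are martingale differences, bounded by $1/b_0$.

By the Azuma–Hoeffding inequality and a union bound, the following event $\mathcal G$ has probability at least $1-4/n$: for every counter and every block of $t$ consecutive steps charged to it, $|\sum\zeta|\le\sqrt{tL}/b_0$.

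Let $\delta S$ and $\delta G$ be the increments over a run of length $t$, before any final application of item 3. On $\mathcal G$ we have

$$-\frac{\sqrt{tL}}{b_0}\le\delta S-\delta G\le\frac{\sqrt{tL}}{b_0}+\frac{2t}{b_0^2g}.\tag{8}$$

**Lemma 5** *On $\mathcal G$, the final states of the counters satisfy*

$$\sum(|S|+Y)\le CL\Big(Ng_0+s^{1-\alpha}g_1+\frac n{b_0^2g_1}\Big).$$

*Proof.* A light run ending in a call has $\delta S\ge\theta-1$ and $\delta G\le g_0L$. Thus $\delta S-\delta G\ge3g_0L$, and (8) forces $t\ge b_0^2g_0^2$. So there are at most $n/(b_0g_0)^2\le s$ calls, and Lemma 4 applies.

The inactive counters contribute $O(Ng_0L)$.

By Proposition 3 there are $O(s^{1-\alpha})$ active heavy counters. If the current run of such a counter has length $t$, then (8) gives

$$S\le\theta+1+g_1L+\frac{\sqrt{tL}}{b_0}+\frac{2t}{b_0^2g_1}\le C\Big(g_1L+\frac t{b_0^2g_1}\Big).$$

These lengths sum to at most $n$, and $Y\le g_1+1$. So these counters satisfy the required bound.

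A light counter has $|S|\le\theta$, and it remains to bound its $Y$. A completed heavy run has $\delta S<0$, so $\delta G\le\sqrt{tL}/b_0$ by (8). If $t\le b_0^2g_1^2/L$, then $\delta G\le g_1$. Since $G'(y)\ge g_1/y$, such a run multiplies $Y$ by at most $e$. It therefore ends with $Y\le e(g_0+1)$, and this bound persists while the counter is light.

There are at most $nL/(b_0g_1)^2$ longer heavy runs. For the counters in which they occur, we use $Y\le g_1+1$. $\triangle$

It remains to relate the counters to (6). For a counter, put $W=\sum z(I-\beta)$. Up to a common sign, its contributions at the two endpoints are $\sum zI$ and $S-\sum zI$. The initial value of $Y$ and all additions in item 3 total at most 2. Hence $|\sum zI|\le Y+2+|W|$.

The terms of $W$ are martingale differences with conditional variance at most $b_0$. By the Cauchy–Schwarz inequality, the sum of $E|W|$ over all counters is at most $\sqrt{2Nb_0n}$. The complement of $\mathcal G$ contributes $O(1)$ to $E\mathcal E_n$. Therefore

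$$E\mathcal E_n\le2\Delta n+C\sqrt{Nb_0n}+CL\Big(Ng_0+s^{1-\alpha}g_1+\frac n{b_0^2g_1}\Big).$$

Each of $\sqrt{Nb_0n}$, $Ng_0$ and $n/(b_0^2g_1)$ equals $\sqrt{nN}/D$. Also

$$s^{1-\alpha}g_1\le C\sqrt{nN}\,D^{11}N^{-\alpha}=C\sqrt{nN}/D.$$

By the choice of $N$, we have $\sqrt{nN}/D\le C\Delta n$. Theorem 4 is proved. $\triangle$

### Proof of Theorem 5

We apply the cancellation method of [2] along parallel segments of the simplex, keeping the number of distinct forecasts small.

All forecasts will lie in a fixed finite set, so the game is finite. By the minimax theorem, as in [7], it suffices to answer each fixed randomized strategy of Reality that depends on past forecasts and outcomes. (Seeing $P_t$ does not help Reality against a fixed scheme, since $P_t$ is a function of the past.) Thus we may assume that Forecaster knows the conditional mean $q_t$ of $\omega_t$.

Let $n$ be large, and put

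$$k=\lceil n^{(1-\gamma)/(d+2-\gamma)}\rceil,\qquad D=\lfloor k^{\alpha/6}\rfloor,\qquad N=kD,\qquad B=(N+1)^{d-1},$$

$$H=\lceil D^2n/(kB)\rceil,\qquad s=kD^3,\qquad\theta=1+H/s.$$

Then $N$ is of order $n^{1/(d+2-\gamma)}$, and $D$ is of order $N^\gamma$. Also $kB\le n/N$, $BH\le2D^2n/k$ and $D^6\le N^\alpha$.

Round the coordinates $2,\dots,d$ of $q_t$ down to multiples of $1/N$. The forecasts with these coordinates form a segment, parametrized by the first coordinate, whose range contains $q_{t,1}$. There are at most $B$ such segments. Divide each into $k$ equal cells, and give it its own board of size $s$.

Each cell has two accounts. Its plus account sums $q_{t,1}-p_{t,1}$ over the steps charged to it, and at these steps the left endpoint is forecast. Its minus account sums $p_{t,1}-q_{t,1}$ and uses the right endpoint. When $q_{t,1}$ lies in cell $j$ of its segment, Forecaster applies the first applicable rule.

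1. If, in this segment, a minus account to the left of $j$ or a plus account to the right of $j$ exceeds 1, use that account.
2. If rule 3 has already been applied $H$ times in cell $j$, divide the cell into $D$ equal parts and forecast the nearest division point.
3. If an account of cell $j$ is below $\theta$, use it. Otherwise let Pointer choose $j$ if it is empty, and use the account whose sign stands in $j$.

Rule 1 decreases an account by an amount in $[0,1]$. Rule 3 increases it by an amount in $[0,1/k]$. So every account stays in $[0,H/k]$.

A sign is erased only at a step where rule 1 does not apply, so its account is then at most 1. This has two consequences. First, every account exceeding $\theta+1$ has its sign on the board. Second, each move of Pointer in a cell requires at least $(\theta-1)k$ new applications of rule 3 there. So a board sees at most $H/(\theta-1)=s$ moves.

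By Proposition 3, the sum of all accounts is at most

$$2kB(\theta+1)+CBs^{1-\alpha}\frac Hk\le C\frac nN+C\frac{nD^6}{N^{1+\alpha}}\le C\frac nN.$$

Rule 2 and the rounding of the other coordinates add $O(n/N)$. The $K$th coordinate of $q_t-p_t$ is minus the sum of the others. Hence

$$\sum_v\Big\|\sum_{t:\,p_t=v}(q_t-v)\Big\|_1\le Cn/N.$$

At most $n/H$ cells use rule 2. The number of distinct forecasts is therefore at most $(k+1)B+(D+1)n/H\le CN^{d-\gamma}$. Put $M_v=\sum_{t:p_t=v}(\omega_t-q_t)$. Then $E\sum_v\|M_v\|_2^2\le2n$, and the Cauchy–Schwarz inequality gives

$$E\mathcal E_n\le Cn/N+C\sqrt{nN^{d-\gamma}}\le Cn/N.\qquad\triangle$$

## A Proof of Proposition 1: the randomized rounding algorithm

This is the method of [11]. Let $V=\Sigma\cap\Delta\mathbb Z^K$, so that $|V|\le C\Delta^{-d}$. Every $p\in\Sigma$ is at distance less than $\Delta$ from $V$ in the maximum norm. So there are continuous weights $w_v(p)$, $v\in V$, that sum to 1 and are proportional to $\max\{0,\Delta-\|p-v\|_\infty\}$.

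Put

$$\mu_t(v)=\sum_{i\le t}w_v(\bar p_i)(\omega_i-\bar p_i),\qquad h_t(p)=\sum_vw_v(p)\mu_{t-1}(v).$$

By Brouwer's theorem, there is a point $\bar p_t$ equal to the Euclidean projection of $\bar p_t+h_t(\bar p_t)$ onto $\Sigma$. It satisfies $h_t(\bar p_t)\cdot(\omega-\bar p_t)\le0$ for every outcome $\omega$. Forecaster rounds it to $v$ with probability $w_v(\bar p_t)$.

Expanding the squares gives $\sum_v\|\mu_n(v)\|_2^2\le2n$. The rounding fluctuations

$$M_v=\sum_{t\le n}\big(\mathbf 1\{p_t=v\}-w_v(\bar p_t)\big)(\omega_t-\bar p_t)$$

are sums of martingale differences, so $E\sum_v\|M_v\|_2^2\le2n$. Replacing $\bar p_t$ by $p_t$ in the residuals costs at most $K\Delta n$. By the Cauchy–Schwarz inequality,

$$E\mathcal E_n\le K\Delta n+2\sqrt{2K|V|n}.\qquad\triangle$$
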